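\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\at}{\mathsf{a}}
\newcommand{\res}{\mathsf{r}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Optimal placement of Dirac sources]{Optimal placement of Dirac sources in fractional diffusion: a sharp threshold for the exchange method}
\author{Claude}
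\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the placement of $\ell$ Dirac sources in a tracking problem for the spectral fractional Laplacian of order $s\in(\frac d4,1)$ on a convex polytope in $\R^d$, $d\in\{2,3\}$. The amplitudes are unconstrained and carry a Tikhonov weight $\alpha\ge0$. Let $s_\star=(2+\sqrt2)/4$. If $d=3$, or if $d=2$ and $s<s_\star$, we prove that a placement that cannot be improved by relocating $k$ sources, and optimizing all amplitudes again, is within a factor $1+\eps$ of the best placement of the same number of sources. The integer $k$ depends only on $\eps$, $s$, and the domain. If $d=2$ and $s>s_\star$, we show that this is false, even when $k$ grows like a power of $\ell$. Below the threshold and for $\alpha>0$, we obtain a finite element approximation scheme whose cost is polynomial in $\ell$ and $1/\alpha$.
\end{abstract}

\maketitle

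\section{Introduction}
\label{sec:introduction}

Fix $d\in\{2,3\}$, a bounded and convex open polytope $\Omega\subset\R^d$, and $s\in(\frac d4,1)$. Let $(-\Delta)^s$ be the spectral power of the Dirichlet Laplacian. A \emph{configuration} $\D$ is a list of $\ell$ points of $\bar\Omega$. Repetitions are allowed, and a point of $\partial\Omega$ represents an idle source. For a target $u_\Omega\in L^2(\Omega)$ and $\alpha\ge0$, the cost of $\D$ is
\begin{equation}\label{eq:j}
 j(\D)\coloneqq\min_{\mathbf q\in\R^\ell}\Big\{\frac12\|u-u_\Omega\|_{L^2(\Omega)}^2+\frac\alpha2|\mathbf q|^2\ :\ (-\Delta)^su=\sum_{z\in\D}q_z\delta_z\Big\}.
\end{equation}
The \emph{optimal placement problem} asks for a configuration whose cost is close to
\[
 j^\star_\ell\coloneqq\inf\{j(\D):\D\in\bar\Omega^\ell\}.
\]

Ot\'arola and Salgado \cite{OS} analyze and discretize the convex problem \eqref{eq:j} for given $\D$, with $\alpha>0$ and bounds on the amplitudes. In active sound control, the application that motivates them, the locations of the actuators must also be chosen \cite{BGR}. This problem is not convex. A natural approach is the \emph{exchange method}: relocate a few sources, solve \eqref{eq:j} again, and keep the result if the cost has dropped. We call $\D'$ a \emph{$k$-exchange} of $\D$ if the two lists differ in at most $k$ entries, and we set
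\[
 G_k(\D)\coloneqq j(\D)-\inf\{j(\D'):\D'\text{ is a $k$-exchange of }\D\}\ge0 .
\]
We say that $\D$ is \emph{$k$-stable} if $G_k(\D)=0$. We determine when stability implies near global optimality. In two dimensions the answer changes at
\[
 s_\star\coloneqq\frac{2+\sqrt2}{4}=0.8535\ldots
\]

\begin{theorem}[local and global optimality]\label{thm:main}
Let $d=3$ and $s\in(\frac34,1)$, or let $d=2$ and $s\in(\frac12,s_\star)$. For every $\eps\in(0,1)$ there is $k=k(\eps,s,\Omega)$ such that, for all $\ell\in\mathbb N$, $\alpha\ge0$, $u_\Omega\in L^2(\Omega)$, and $\D\in\bar\Omega^\ell$,
\begin{equation}\label{eq:main}
 j(\D)\le(1+\eps)\,j^\star_\ell+4\ell\,G_k(\D).
\end{equation}
\end{theorem}

In this range of $s$, every $k$-stable configuration is therefore $(1+\eps)$-optimal, with no additional sources. If $\alpha=0$ and the target is generated by $\ell$ sources, every $k$-stable configuration reproduces it exactly, however close those sources are and whatever their signs. Moreover, if each step of the exchange method gains at least $G_k/2$, then, from any initial configuration,
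\[
 j(\D_m)\le(1+\eps)j^\star_\ell+\tfrac12e^{-m/(8\ell)}\|u_\Omega\|^2_{L^2(\Omega)} .
\]

\begin{theorem}[failure above the threshold]\label{thm:sharp}
Let $d=2$ and $s\in(s_\star,1)$. There is $c=c(s,\Omega)>0$ such that, for every sufficiently large $\ell$, there are $u_\Omega\in L^2(\Omega)$ and $\alpha_\ell>0$ with the following property. For each $\alpha\in[0,\alpha_\ell]$ there is a nonempty set $\mathcal S^+\subset\bar\Omega^\ell$ on which $j>(1+c)j^\star_\ell$, and which no $k$-exchange with $k\le\ell^{2-2s}$ can leave without increasing $j$. If $\alpha>0$, then $\mathcal S^+$ contains a configuration that is $k$-stable for all these $k$.
\end{theorem}

The threshold comes from a collective motion. Put
\[
 \gamma\coloneqq2s-\tfrac d2\in(0,1),
\]
let $d=2$, and place $N$ equally spaced sources of amplitude $H$ on a unit segment. None of them can be spared if $HN^{-\gamma}\gg1$. Shifting all of them sideways by $1/(HN)$ creates a double layer of unit strength, with a squared error in the state of order $N^{1-2\gamma}H^{2-2\gamma}$. The sources can be indispensable while this error is negligible exactly when $2\gamma^2>1$, that is, when $s>s_\star$. The main work in Theorem~\ref{thm:main} is to rule out such a motion, for every geometry, below the threshold.

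Let us comment on earlier work. Sparse least squares problems are NP-hard in general \cite{Nat}. The guarantees for greedy and replacement steps in \cite{SSZ} use more terms than the competitor does. Measure-valued controls \cite{CCK} lead to a convex problem that does not prescribe the number of sources, and the linear rates in \cite{FGW,Chi} for such problems assume nondegeneracy. Basins of attraction for separated spikes are described in \cite{TA}. Convergence rates for kernel approximation and quantization with free centers are proved in \cite{DR,WSH,CFFM}; they do not compare a computed configuration with the best one for the given target. We know of no earlier bound like \eqref{eq:main} for a PDE with point sources.

The closest results concern $k$-means clustering in fixed dimension, where local search is an approximation scheme \cite{CKM,FRS}. From \cite{CKM} we take the plan of setting aside isolated pairs and deleting cheap points of the optimal solution to pay for a partition. In clustering, each client interacts with one center. Here all sources interact through a signed field of long range, so the isolated pairs act together. This is what creates the threshold. We also use random shifts of grids \cite{Aro}, screening as in the theory of Coulomb systems \cite{SS}, and Maurey's sampling argument \cite{Pis}.

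Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:estimates} proves two estimates. Theorems~\ref{thm:main} and~\ref{thm:sharp} are proved in Sections~\ref{sec:placement} and~\ref{sec:sharp}. Section~\ref{sec:discretization} treats the discretization.

\section{Notation and preliminaries}
\label{sec:notation}

Constants denoted by $c$ or $C$, or hidden in $\lesssim$ and $\eqsim$, depend only on $s$ and $\Omega$ unless we say otherwise. Further dependence is shown by subscripts. The norm of $L^2(\Omega)$ is $\|\cdot\|_2$, and $B(x,r)$ is an open ball.

\subsection{Fractional Sobolev spaces and Dirac measures}

Let $A$ be the Dirichlet realization of $-\Delta$. The space $\HH^r$ has the norm $\|A^{r/2}\cdot\|_2$. Since $\Omega$ is convex, $\HH^r=H^r(\Omega)\cap H^1_0(\Omega)$ for $1\le r\le2$, with equivalent norms. The norm of $\HH^{-2s}$ is written simply as
\[
 \|\sigma\|\coloneqq\|A^{-s}\sigma\|_2 .
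\]
The embedding $\HH^{2s}\hookrightarrow C^{0,\gamma}(\bar\Omega)$ gives
\begin{equation}\label{eq:dipole}
 \|\delta_x-\delta_y\|\lesssim|x-y|^\gamma\quad(x,y\in\bar\Omega),\qquad\delta_x=0\quad(x\in\partial\Omega).
\end{equation}

Fix $\phi\in C_0^\infty(B(0,1))$ with $0\le\phi\le1$ and $\phi=1$ on $B(0,\frac12)$, and put $\phi_{x,r}=\phi((\cdot-x)/r)$. For disjoint balls $B(x_i,r_i)\subset\Omega$,
\begin{equation}\label{eq:bumps}
 \Big\|\sum_ic_i\phi_{x_i,r_i}\Big\|_{\HH^{2s}}^2\lesssim\sum_ic_i^2r_i^{-2\gamma},
 \qquad
 \sum_ir_i^{2\gamma}\langle\sigma,\phi_{x_i,r_i}\rangle^2\lesssim\|\sigma\|^2 .
\end{equation}
The first bound follows by interpolation between $L^2(\Omega)$ and $\HH^2$, and the second is its dual.

We also use the scaled Sobolev--Poincar\'e inequality. Let $B$ be a ball or cube of diameter $\rho$, let $\frac d2<r\le2$, and let $\gamma'\in(0,1)$ satisfy $\gamma'\le r-\frac d2$. For $v\in H^r(B)$ there is an affine function $\pi$ with
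\begin{equation}\label{eq:affine}
 \|v-\pi\|_{L^\infty(B)}+\rho^{\gamma'}[v-\pi]_{C^{0,\gamma'}(\bar B)}\lesssim\rho^{r-d/2}|v|_{H^r(B)} .
\end{equation}
The squares of the seminorms on the right are superadditive in $B$.

\subsection{A local representation of the norm}

Fix a real, even Schwartz function $\Psi$ with $\Psi(0)=1$ and $\supp\hat\Psi\subset(-1,1)$, and let $P_t\coloneqq\Psi(t\sqrt A)$. Its kernel satisfies $P_t(x,\cdot)\in\HH^2$ and
\begin{equation}\label{eq:kernel}
 |P_t(x,y)|+t|\nabla_yP_t(x,y)|+t^2|\Delta_yP_t(x,y)|\lesssim t^{-d}\mathbf 1_{\{|x-y|\le t\}} .
\end{equation}
Indeed, the support property is the finite speed of propagation of waves, as in \cite{CGT}. Comparison with the resolvent on $\R^d$ gives $\|(1+t^2A)^{-1}\delta_x\|_2^2\lesssim t^{-d}$. Hence $v=P_t(x,\cdot)$ satisfies $|v|+t^2|\Delta v|\le M\eqsim t^{-d}$. Comparing $\pm v$ with $M(1-e^{-h/t})$, where $h$ is the distance to a supporting hyperplane of $\Omega$, yields $|v|\le M\dist(\cdot,\partial\Omega)/t$. The interior gradient estimate on balls of radius $\frac12\min\{t,\dist(y,\partial\Omega)\}$ completes the proof of \eqref{eq:kernel}.

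Put $F\sigma(x,t)\coloneqq P_t\sigma(x)$. By the spectral theorem, there is $c_\Psi>0$ such that
\begin{equation}\label{eq:isometry}
 \|\sigma\|=\|F\sigma\|_*,\qquad\|\Phi\|_*^2\coloneqq c_\Psi\int_0^\infty\|\Phi(\cdot,t)\|_2^2\,t^{4s-1}\,\mathrm dt .
\end{equation}
Since $0<s<1$, the same theorem shows that, for every $\rho_*>0$,
\begin{equation}\label{eq:scales}
 \sum_{\rho\in2^{\mathbb Z}\rho_*}N_\rho(\sigma)^2\lesssim\|\sigma\|^2,\qquad N_\rho(\sigma)\coloneqq\rho^{2s}\|(1+\rho^2A)^{-1}\sigma\|_2 .
\end{equation}

\section{Fractional diffusion with many point sources}
\label{sec:estimates}

The two estimates of this section hold for every $s\in(\frac d4,1)$.

\subsection{Localization}

Fix $\vartheta\in(0,\frac18)$ and a nonnegative $\zeta\in C_0^\infty((-\vartheta,1+\vartheta)^d)$ whose integer translates add up to one. For a cube $Q=y+[0,\rho)^d$ put $\rho_Q=\rho$ and $\zeta_Q=\zeta((\cdot-y)/\rho)$. Let $\Lambda\ge2$ and $\rho_i=\Lambda^i\rho_0$ for $0\le i\le I$. For each $i$, let $\F_i$ be a finite set of cubes from one grid of side $\rho_i$. Starting from a finite measure $\nu_0=\nu$, define, for $Q\in\F_i$,
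\begin{equation}\label{eq:peel}
 \sigma_Q\coloneqq P_{\rho_i}(\zeta_Q\nu_i),\qquad\nu_Q\coloneqq\zeta_Q\nu_i-\sigma_Q,\qquad\nu_{i+1}\coloneqq\nu_i-\sum_{Q\in\F_i}\nu_Q .
\end{equation}
Each \emph{piece} $\nu_Q$ is thus screened by a \emph{cloud} $\sigma_Q\in L^2(\Omega)$, which is passed on to the next level. With the last piece $\nu_\infty\coloneqq\nu_{I+1}$ and $\F\coloneqq\{\infty\}\cup\bigcup_i\F_i$, we have $\nu=\sum_{Q\in\F}\nu_Q$.

\begin{lemma}[localization]\label{lem:localization}
Let $\Lambda$ be sufficiently large in terms of $\vartheta$, and let $\mathcal E^2\coloneqq\sum_iN_{\rho_i}(\nu)^2$. If $\lambda_{gQ}\ge0$ and $\sum_g\lambda_{gQ}=1$ for all $Q\in\F$, then
\[
 \sum_{Q\ne\infty}\rho_Q^{2\gamma}\|\sigma_Q\|_{L^1(\Omega)}^2\le C_\vartheta\mathcal E^2,
 \qquad
 \Big(\sum_g\Big\|\sum_{Q\in\F}\lambda_{gQ}\nu_Q\Big\|^2\Big)^{1/2}\le\|\nu\|+C_\vartheta\mathcal E .
\]
The constant $C_\vartheta$ does not depend on $\Lambda$.
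\end{lemma}

\begin{proof}
In this proof the hidden constants may depend on $\vartheta$. Fix $0<\beta<\min\{4s-2,4-4s\}$. Consider a level $i$, and write $\rho=\rho_i$ and $h_t=(1+t^2A)^{-1}\nu_i$. For $t\le\rho$,
\[
 [P_t,\zeta_Q]\nu_i(x)=\int_\Omega h_t(y)\,(1-t^2\Delta_y)\big(P_t(x,y)(\zeta_Q(y)-\zeta_Q(x))\big)\,\mathrm dy .
\]
By \eqref{eq:kernel}, its modulus is $\lesssim(t/\rho)t^{-d}\int_{B(x,t)\cap\Omega}|h_t|$, and it is nonzero for a bounded number of $Q\in\F_i$. Since $\|h_t\|_2\le(\rho/t)^2\|h_\rho\|_2$ and $\beta<4s-2$, the numbers
\[
 e_Q^2\coloneqq\rho^{4s}\|h_\rho\|^2_{L^2(\Omega\cap\supp\zeta_Q)}+\int_0^\rho(\rho/t)^\beta\|[P_t,\zeta_Q]\nu_i\|_2^2\,t^{4s-1}\,\mathrm dt
\]
satisfy $\sum_{Q\in\F_i}e_Q^2\lesssim N_\rho(\nu_i)^2$.

Let $\lambda_Q\in\R$. For $v\in\HH^2$ we have $\langle\zeta_Q\nu_i,v\rangle=\int h_\rho(1-\rho^2\Delta)(\zeta_Qv)$. Leibniz' rule thus gives $N_\rho(\sum_{\F_i}\lambda_Q\zeta_Q\nu_i)^2\lesssim\sum_{\F_i}\lambda_Q^2e_Q^2$. Because $|\Psi(u)|+u^{-2}|1-\Psi(u)|\lesssim(1+u^2)^{-1}$, it follows that
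\begin{equation}\label{eq:onelevel}
 \rho^{2s}\|\sigma_Q\|_2\lesssim e_Q,\qquad\rho^{4s-4}\Big\|A^{-1}\sum_{Q\in\F_i}\lambda_Q\nu_Q\Big\|_2^2\lesssim\sum_{Q\in\F_i}\lambda_Q^2e_Q^2 .
\end{equation}
Since $N_\rho(\sigma)\le\rho^{2s-2}\|A^{-1}\sigma\|_2$, the second bound implies
\[
 N_{\rho_i}(\nu_i)\le N_{\rho_i}(\nu)+C_\vartheta\sum_{i'<i}\Lambda^{-(2-2s)(i-i')}N_{\rho_{i'}}(\nu_{i'}).
\]
For large $\Lambda$, Young's inequality gives $\sum_iN_{\rho_i}(\nu_i)^2\le4\mathcal E^2$, and so $\sum_Qe_Q^2\lesssim\mathcal E^2$. The first assertion follows from \eqref{eq:onelevel}, because $\diam\supp\sigma_Q\lesssim\rho_Q$.

Next, write $F\nu_Q=H_Q+E_Q$, with $H_Q\coloneqq\mathbf 1_{\{t\le\rho_i\}}\zeta_QF\nu_i$ for $Q\in\F_i$ and $H_\infty\coloneqq F\nu_\infty$. For $t\le\rho=\rho_i$ we have $E_Q=[P_t,\zeta_Q]\nu_i-P_t\sigma_Q$, and the supports of these functions have bounded overlap. For $t>\rho$ we have $E_Q=P_t\nu_Q$, and we use $\|P_t\sigma\|_2\lesssim t^{-2}\|A^{-1}\sigma\|_2$. Hence \eqref{eq:onelevel} and $\beta<4-4s$ yield
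\[
 \int_0^\infty\max\Big\{\frac t\rho,\frac\rho t\Big\}^\beta\Big\|\sum_{Q\in\F_i}\lambda_QE_Q(\cdot,t)\Big\|_2^2t^{4s-1}\,\mathrm dt\lesssim\sum_{Q\in\F_i}\lambda_Q^2e_Q^2 .
\]
The Cauchy--Schwarz inequality in $i$ then gives
\begin{equation}\label{eq:errors}
 \Big\|\sum_i\Big|\sum_{Q\in\F_i}\lambda_QE_Q\Big|\,\Big\|_*^2\lesssim\sum_{Q\neq\infty}\lambda_Q^2e_Q^2 .
\end{equation}
Since $\zeta_Q\ge0$ and $\sum_{\F_i}\zeta_Q\le1$, we have, pointwise,
\[
 |F\nu_{i+1}|+\sum_{Q\in\F_i}|H_Q|\le|F\nu_i|+\Big|\sum_{Q\in\F_i}E_Q\Big| .
\]
Summing over $i$ and using \eqref{eq:errors}, we find $\|\sum_{\F}|H_Q|\|_*\le\|\nu\|+C_\vartheta\mathcal E$. Finally, $\sum_g|\sum_Q\lambda_{gQ}H_Q|^2\le(\sum_Q|H_Q|)^2$, while \eqref{eq:errors} gives $\sum_g\|\sum_Q\lambda_{gQ}E_Q\|_*^2\lesssim\mathcal E^2$. The triangle inequality and \eqref{eq:isometry} conclude the proof.
\end{proof}

\subsection{Oscillation near a set of zeros}

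The next estimate determines the threshold. Its exponent involves $d-1$ because the zeros of an almost affine function lie close to a hyperplane.

\begin{lemma}[oscillation near zeros]\label{lem:zeros}
Let $m\ge2$ satisfy $m(1-\gamma)>d-1$. Let $B(z,r_z)\subset\Omega$, $z\in\Z$, be finitely many disjoint balls, and let $r_0=\min_zr_z$. If $v\in\HH^{2s}$ and $|v(x)-v(y)|\le|x-y|^\gamma+r_0^\gamma$ in $\bar\Omega$, then
\[
 \sum_{z\in\Z}\big(r_z^{-\gamma}\osc_{B(z,r_z)}v\big)^m\le C_m\Big(1+\|v\|_{\HH^{2s}}^2+\sum_{z\in\Z}r_z^{-2\gamma}v(z)^2\Big).
\]
\end{lemma}

\begin{proof}
Each term on the left is bounded, so we may discard the points with $|v(z)|>r_z^\gamma$. Subtract $\sum v(z)\phi_{z,r_z}$, summed over the remaining points. This function has a bounded $C^{0,\gamma}$ seminorm. By \eqref{eq:bumps} and $m\ge2$, its squared norm and its contribution to the left-hand side are controlled by the last sum on the right. We may thus assume that $v=0$ on $\Z$.

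Let $\Lambda\ge4$ be an integer, and take nested grids of sides $\Lambda^{-i}\diam\Omega$, $i\ge0$. Let $\mathcal T$ be the finite set of their cubes that meet $\Z$ and have side $\rho_Q\ge r_0$. By convexity, $Q^*\coloneqq3Q\cap\Omega$ contains a ball of radius $\eqsim\rho_Q$. Put
\[
 a_Q\coloneqq\rho_Q^{-\gamma}\|v\|_{L^\infty(Q^*)},\qquad b_Q\coloneqq\rho_Q^{-\gamma}\min_{\pi\text{ affine}}\|v-\pi\|_{L^\infty(Q^*)} .
\]
Then $b_Q\le a_Q\lesssim1$. We also have the Dorronsoro type bound $\sum_Qb_Q^2\lesssim\|v\|^2_{\HH^{2s}}$; cf.\ \cite{Dor}. To see this, extend $v$ to $H^{2s}(\R^d)$ and split it at frequency $1/\rho$. Apply \eqref{eq:affine} with exponent $2$ to the low frequencies and with $r\in(\frac d2,2s)$ to the high ones. This gives
\[
 \sum_{\rho_Q=\rho}b_Q^2\lesssim\rho^{-4s}\int\min\{(\rho|\xi|)^4,(\rho|\xi|)^{2r}\}|\hat v(\xi)|^2\,\mathrm d\xi,
\]
which we sum over $\rho$.

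Suppose that $b_Q<a_Q/\Lambda$, and let $\pi$ be the best affine approximation. Then $\|\pi\|_{L^\infty(Q^*)}$ lies between $\frac34\rho_Q^\gamma a_Q$ and $\frac54\rho_Q^\gamma a_Q$, while $|\pi|\le\rho_Q^\gamma a_Q/\Lambda$ on $\Z\cap Q$. Therefore $|\nabla\pi|\eqsim\rho_Q^{\gamma-1}a_Q$, and $\Z\cap Q$ lies in a slab of width $\lesssim\rho_Q/\Lambda$. It follows that $Q$ has $\lesssim\Lambda^{d-1}$ children $Q'\in\mathcal T$, each with $a_{Q'}\lesssim\Lambda^{\gamma-1}a_Q$. If instead $b_Q\ge a_Q/\Lambda$, then every child satisfies $a_{Q'}\le\Lambda^2b_Q$.

Since $m(1-\gamma)>d-1$, we can fix $\Lambda$ so that, in both cases,
\[
 \sum_{Q'\text{ child of }Q}a_{Q'}^m\le\tfrac12a_Q^m+C_mb_Q^2 .
\]
Summing over $\mathcal T$ gives $\sum_Qa_Q^m\le C_m(1+\|v\|_{\HH^{2s}}^2)$. Finally, $B(z,r_z)\subset Q^*$ for the cube $Q\ni z$ with $\rho_Q\in[r_z,\Lambda r_z)$. As the balls are disjoint, each cube is used a bounded number of times.
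\end{proof}

\section{The optimal placement problem}
\label{sec:placement}

\subsection{Moves and optimality conditions}

We first absorb the Tikhonov term into the norm. Let $\mathbb X$ be the orthogonal sum of $\HH^{-2s}$ and a Hilbert space with orthonormal basis $\{\mathbf e_i\}_{i\in\mathbb N}$. Its norm and inner product are denoted by $\|\cdot\|$ and $(\cdot,\cdot)$. From now on, a \emph{source} is a point $z\in\bar\Omega$ together with a label $i\in\mathbb N$, and
\[
 \at_z\coloneqq\delta_z+\sqrt\alpha\,\mathbf e_i\in\mathbb X .
\]
The sources of a configuration carry distinct labels. A label that has not yet been used is called \emph{fresh}. With $f\coloneqq A^su_\Omega\in\HH^{-2s}$,
\[
 2j(\D)=\dist\big(f,\operatorname{span}\{\at_z:z\in\D\}\big)^2 .
\]
We use this formula for configurations of any size.

Fix $\D$ with $\ell$ sources and optimal amplitudes $q_z$. Let $\mu=\sum q_z\at_z$ and $\res=\mu-f$, and let $p=A^{-s}(u-u_\Omega)$ be the adjoint state. Then $(\res,\sigma)=\langle\sigma,p\rangle$ for $\sigma\in\HH^{-2s}$, and
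\begin{equation}\label{eq:optimality}
 (\res,\at_z)=p(z)+\alpha q_z=0\quad(z\in\D),\qquad\|\res\|^2=\|p\|_{\HH^{2s}}^2+\alpha|\mathbf q|^2=2j(\D).
\end{equation}
We call $\xi\in\mathbb X$ a \emph{$k$-move} if $\mu+\xi$ is a linear combination of at most $\ell$ sources with distinct labels, at most $k$ of which lie outside $\D$. Every $k$-move satisfies
\begin{equation}\label{eq:move}
 (\res,\xi)+\tfrac12\|\xi\|^2\ge-G_k(\D).
\end{equation}

For a source $z$ of any configuration, let $2R_z\ge0$ be its distance to the union of $\partial\Omega$ and the other sources, and put $\omega_z\coloneqq R_z^{2\gamma}+\alpha$. The balls $B(z,R_z)$ are disjoint. We can delete $z$ by transferring its amplitude to a nearest source, or by dropping it if $\partial\Omega$ is nearer. By \eqref{eq:dipole}, this change has squared norm $\lesssim q_z^2\omega_z$, and it is orthogonal to the residual. Together with \eqref{eq:bumps}, this shows that
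\begin{equation}\label{eq:delete}
 j(\D\setminus\{z\})-j(\D)\lesssim q_z^2\omega_z,\qquad\sum_{z\in\D}c_z^2\omega_z\lesssim\Big\|\sum_{z\in\D}c_z\at_z\Big\|^2 .
\end{equation}

\subsection{Competitors that leave sources to spare}

In the next result, the number of spare sources is compared only with the number of sources that change. The two configurations may share arbitrarily many others, with different amplitudes.

\begin{proposition}[splitting into moves]\label{prop:split}
Let $s\in(\frac d4,1)$. For each $\delta\in(0,1)$ there is $k=k(\delta,s,\Omega)$ with the following property. Suppose that $\mu+\xi$ is a linear combination of a set $\tilde\D$ of sources, that the labels in $\D\cup\tilde\D$ are distinct, and that $\#\tilde\D\le\ell-\delta\,\#(\D\triangle\tilde\D)$. Then
\[
 (\res,\xi)+\tfrac12(1+\delta)\|\xi\|^2\ge-\ell\,G_k(\D).
\]
\end{proposition}

\begin{proof}
We choose $\vartheta$ small, and then integers $L$, $M$, $K$ large, in this order and depending only on $\delta$, $s$, $\Omega$. Put $\Lambda=2^L$. Call the sources of $\tilde\D\setminus\D$ \emph{incoming} and those of $\D\setminus\tilde\D$ \emph{outgoing}, and let $n\le2\ell$ be their total number. We may assume that $\xi\ne0$. We may also assume that $n\ge K$, since otherwise $\xi$ is a $K$-move.

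Write $\xi=\sum c_z\at_z$, with $c_z=-q_z$ for outgoing $z$, and let $\nu=\sum c_z\delta_z$. Then $\|\xi\|^2=\|\nu\|^2+\alpha|\mathbf c|^2$. Define $\rho_*$ by $\rho_*^{2\gamma}|\mathbf c|^2=\vartheta\|\xi\|^2$. By \eqref{eq:scales}, one of the $L$ numbers $\rho_0=2^{-l}\rho_*$, $0\le l<L$, satisfies
\begin{equation}\label{eq:rho0}
 \mathcal E^2\lesssim\|\nu\|^2/L,\qquad\rho_0^{2\gamma}|\mathbf c|^2\le\vartheta\|\xi\|^2,\qquad\alpha\le\vartheta^{-1}\Lambda^2\rho_0^{2\gamma}.
\end{equation}
Let $I\ge0$ be the first index with $\rho_I\ge\diam\Omega$.

\emph{Step 1: the choice of cubes.} We run \eqref{eq:peel} and choose the sets $\F_i$ inductively. An \emph{item} is an incoming or outgoing source, of \emph{size} $1$, or a cloud $\sigma_Q$, of size $2M$. The position of $\sigma_Q$ is the center of $Q$. Sources are \emph{alive} from level $0$, and a cloud from the level after its creation, until they die as described below. At level $i$, the \emph{ball} of an item has radius $\vartheta\rho_i$ and is centered at its position. For large $L$, it contains the support of the item.

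Call a cube of the standard grid of side $\rho_i$ \emph{full} if the live items positioned in it have total size at least $K$. Let $n_i$ be the total size of the live items in full cubes. There are at most $n_i/K$ full cubes. Hence the live items within distance $10\rho_i$ of a full cube have total size $\lesssim n_i$. Such an item is \emph{cut} by a shifted grid of side $\rho_i$ if its position is within $2\vartheta\rho_i$ of a face. By averaging, we can choose the shift so that the cut items have total size $\lesssim\vartheta n_i$.

Let $\F_i$ consist of the shifted cubes $Q$ for which $\supp\zeta_Q$ meets the ball of a live item in a full cube. Then $\#\F_i\lesssim n_i/K$. A live item \emph{enters} the piece $Q\in\F_i$ if its ball meets $\supp\zeta_Q$. A cut item enters at most $2^d$ pieces of this level. If an uncut item enters $Q$, then $\zeta_Q=1$ on its ball. These uncut items, and all items in full cubes, are absent from $\nu_{i+1}$, and they die. The items that survive level $I$ enter the last piece.

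Let $N=\sum_i\#\F_i$. Then $\sum_in_i\le n+2MN$ and $N\lesssim\sum_in_i/K$. For $K\gg M$ we conclude that
\begin{equation}\label{eq:counts}
 N\lesssim n/K,\qquad\sum_i(\text{total size cut at level }i)\lesssim\vartheta n .
\end{equation}
After level $i$, each standard cube of side $\rho_i$ holds live items of total size at most $2K$. Consequently, the items entering any piece that is not of level $0$ have total size $\lesssim\Lambda^dK$. By construction,
\begin{equation}\label{eq:piece}
 \nu_Q=\sum_zw_{Qz}c_z\delta_z+\sum_{Q'}w_{QQ'}\sigma_{Q'}-\sigma_Q,\qquad\sigma_\infty\coloneqq0 .
\end{equation}
The numbers $w_{Qz}$ and the functions $w_{QQ'}$ are nonnegative and add up to one over $Q$. For an item, they vanish on its support unless it enters $Q$.

\emph{Step 2: shares.} If $n_Q$ items enter a piece $Q$ of level $0$, let $R_Q=1+\lfloor n_Q/K\rfloor$. For all other pieces let $R_Q=1$. We replace each piece by $R_Q$ random elements of $\mathbb X$, its \emph{shares}. There are $\lesssim n/K$ shares in all. A share is the sum of four parts.
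\begin{enumerate}
\item[(a)] It contains $R_Q^{-1}w_{Qz}c_z\at_z$ for each $z\in\D\cap\tilde\D$, and for each outgoing $z$ that is cut at some level.
\item[(b)] List the incoming sources that enter $Q$. List separately the outgoing sources that enter $Q$ and are never cut. Arrange each list in rows of length $R_Q$, padding the last row with blanks. Deal each row to the shares by a uniform random permutation. The share that receives $z$ contains $w_{Qz}c_z\at_z$.
\item[(c)] If $R_Q>1$, it contains a point mass at a fixed $y_Q\in\bar\Omega\cap\supp\zeta_Q$. The mass equals the expected sum of its coefficients in (b) minus the actual sum.
\item[(d)] Let $\sigma$ be $R_Q^{-1}$ times a nonzero cloud term in \eqref{eq:piece}, and fix $y\in\supp\sigma$. For each such term, the share contains
\[
 \Big(\int_\Omega\sigma\Big)\delta_y+\|\sigma\|_{L^1(\Omega)}\sgn\sigma(X)\,(\delta_X-\delta_y),
\]
where $X$ has density proportional to $|\sigma|$. The mean of this measure is $\sigma$.
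\end{enumerate}
All random choices are independent. Each point mass in (c) and (d) is carried by $M$ coincident sources with fresh labels and equal amplitudes. The $\HH^{-2s}$ component of a share has mean $\nu_Q/R_Q$.

\emph{Step 3: restoring the number of sources.} For a share $\iota$, let $t_\iota^+$ be the number of rows of incoming sources in (b) plus the number of sources in (c) and (d). Let $t_\iota^-$ be the number of complete rows of outgoing sources. These numbers are deterministic and bounded by some $T\lesssim\Lambda^dK$. The share uses at most $t_\iota^+$ sources outside $\D$. It cancels at least $t_\iota^-$ sources of $\D$, because an outgoing source that is never cut occurs in exactly one share, with coefficient $-q_z$. By \eqref{eq:counts},
\[
 \sum_\iota(t_\iota^+-t_\iota^-)\le\#\tilde\D-\ell+C\vartheta n+CMn/K\le0,
\]
provided that $\vartheta$ and $M/K$ are small compared with $\delta$.

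Integers in $[-T,T]$ with nonpositive sum can be divided into groups of at most $2T+1$ terms, each with nonpositive sum. Indeed, append ones until the sum vanishes, and order the terms so that all partial sums lie in $[-T,T]$. Among any $2T+2$ partial sums two coincide, which gives a short block with zero sum. Remove it, repeat, and finally discard the appended ones.

Group the shares in this way, and let $\xi_g$ be the sum of the shares in group $g$. Every realization of $\xi_g$ is a $k$-move, with $k=T(2T+1)$. For large $K$ there are at most $\ell$ groups.

\emph{Step 4: the cost.} The residual is orthogonal to the basis vectors with fresh labels. Hence $\mathbb E\sum_g(\res,\xi_g)=(\res,\xi)$. There are four contributions to $\mathbb E\sum_g\|\xi_g\|^2$.
\begin{itemize}
\item The means of the $\HH^{-2s}$ components contribute at most $(\|\nu\|+C_\vartheta\mathcal E)^2$, by Lemma~\ref{lem:localization}.
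\item The labels of $\D\cup\tilde\D$ contribute at most $\alpha|\mathbf c|^2$, since each $c_z$ is divided into parts of the same sign.
\item The variance due to (d) is at most $C_\vartheta\mathcal E^2$, by \eqref{eq:dipole} and Lemma~\ref{lem:localization}. The random part of (b) and (c) is a sum of vectors $w_{Qz}c_z(\delta_z-\delta_{y_Q})$, sampled from each row without replacement. Sampling a fraction $\lambda$ of a row has variance at most $\lambda$ times the sum of the squared norms in the row. The total is $\lesssim\rho_0^{2\gamma}|\mathbf c|^2\le\vartheta\|\xi\|^2$.
\item By the same two bounds and \eqref{eq:rho0}, the fresh labels contribute at most $(\alpha|\mathbf c|^2+C_\vartheta\Lambda^2\mathcal E^2)/M$.
\end{itemize}
Since $\mathcal E^2\lesssim\|\nu\|^2/L$, the parameters can be chosen so that $\mathbb E\sum_g\|\xi_g\|^2\le(1+\delta)\|\xi\|^2$. We sum \eqref{eq:move} over the groups and take expectations.
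\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The assumption on $s$ is used only to choose $m\ge2$ such that
\begin{equation}\label{eq:m}
 m(1-\gamma)>d-1,\qquad m'\coloneqq\frac m{m-1}>2\gamma .
\end{equation}
If $\gamma\le\frac12$, which includes the case $d=3$, any large $m$ works. If $d=2$ and $\gamma>\frac12$, we take $m$ slightly larger than $1/(1-\gamma)$. Then $m'$ is close to $1/\gamma$, and $1/\gamma>2\gamma$ because $s<s_\star$.

Write $E=j(\D)$ and $G=G_k(\D)$, where $k\ge2$ will be fixed at the end. We may assume that $E>0$ and $G\le E/\ell$. Let $\D^*$ be any configuration of $\ell$ sources with $j(\D^*)\le E$. We shall prove that
\begin{equation}\label{eq:goal}
 E\le j(\D^*)+3\ell G+C\eps E,
\end{equation}
which gives \eqref{eq:main} after $\eps$ is replaced by a small multiple of itself. We use the parameters
\[
 \kappa=\min\{\eps^{1/\gamma},\tfrac15\},\qquad\tau=\min\{\eps^2,\tfrac18\},
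\]
and $\eta\in(0,\kappa]$, which will be chosen small in terms of $\eps$.

\emph{Step 1: pruning the competitor.} Delete the sources of $\D^*$ one at a time, always choosing one whose deletion increases $j$ the least. Let $\D_i^*$ be the result of $i$ deletions. Let $S\le\ell$ be the largest index with $j(\D_S^*)\le j(\D^*)+\eps E$. Put $\D'=\D_S^*$ and $n=S+1$. After multiplying $u_\Omega$ by a constant, we may assume that
\[
 E=n .
\]
Let $\mu'=\sum_{x\in\D'}q'_x\at_x$ be optimal for $\D'$. We claim that
\begin{equation}\label{eq:heavy}
 (q_x')^2\omega_x\gtrsim\eps\quad\text{for all but }Cn\text{ sources }x\in\D' .
\end{equation}
This is empty if $S=\ell$. Otherwise, $j(\D^*_{i+1})-j(\D^*_i)\ge\eps$ for some $i\le S$. By \eqref{eq:delete}, every source of $\D_i^*$ then satisfies $q^2\omega\gtrsim\eps$. The optimal combinations for $\D_i^*$ and $\D'$ have squared distance $2(j(\D')-j(\D_i^*))\le2\eps n$. By the second bound in \eqref{eq:delete}, at most $Cn$ amplitudes lose half of their modulus. Deletions do not decrease $\omega_x$, so \eqref{eq:heavy} follows.

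Let $\nu=\mu'-\mu$, and let $\nu^\circ$ be its $\HH^{-2s}$ component. Whatever labels we give to $\D'$,
\begin{equation}\label{eq:expand}
 \|\nu\|^2\lesssim n,\qquad(\res,\nu)+\tfrac12\|\nu\|^2=j(\D')-E .
\end{equation}

\emph{Step 2: a H\"older bound for the adjoint state.} We claim that
\begin{equation}\label{eq:holder}
 |p(x)-p(y)|\lesssim|x-y|^\gamma+\sqrt\alpha\qquad(x,y\in\bar\Omega).
\end{equation}
If $S<8$, this follows from $\|p\|^2_{\HH^{2s}}\le2n$. Let $S\ge8$. At least $S$ of the balls $B(z,R_z)$, $z\in\D$, contain no source of $\D'$. By \eqref{eq:bumps} and \eqref{eq:optimality}, the sum of $q_z^2\omega_z$ over these sources is $\lesssim n$. Hence four of them have $q_z^2\omega_z\lesssim1$. Among four sources there are two such that neither receives the amplitude of the other upon deletion. Deleting these two gives a vector $\xi_0$ with $(\res,\xi_0)=0$ and $\|\xi_0\|\lesssim1$.

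With fresh labels at $x$ and $y$, the vector $\xi_0+\lambda(\at_x-\at_y)$ is a $2$-move for every $\lambda\in\R$. Since $G\le n/\ell\le2$, \eqref{eq:move} gives
\[
 -\lambda(p(x)-p(y))\lesssim1+\lambda^2(|x-y|^{2\gamma}+\alpha).
\]
Optimizing in $\lambda$ proves \eqref{eq:holder}.

\emph{Step 3: matching.} We say that $x\in\D'$ is \emph{matched} with $z\in\D$ if
\begin{enumerate}
\item[(i)] $(q'_x)^2R_x^{2\gamma}\ge c\eps$ and $\alpha\le R_x^{2\gamma}$;
\item[(ii)] $z$ is the only source of $\D$ in $B(x,R_x)$, and $|x-z|<\eta R_x$;
\item[(iii)] $|q'_x-q_z|\le\eta|q'_x|$ and $e_x\coloneqq(q'_x)^2|x-z|^{2\gamma}\le\eta$.
\end{enumerate}
By \eqref{eq:heavy} and $\alpha|\mathbf q'|^2\lesssim n$, condition (i), with a small $c$, fails at most $Cn/\eps$ times. Suppose that (i) holds and $B(x,\eta R_x)$ contains no source of $\D$. Then $\langle\nu^\circ,\phi_{x,\eta R_x}\rangle=q'_x$, so by \eqref{eq:bumps} this happens at most $C_{\eps,\eta}n$ times. Thus at least $\ell-C_{\eps,\eta}n$ of the disjoint balls $B(x,R_x)$ contain a source of $\D$. Since $\#\D=\ell$, at most $C_{\eps,\eta}n$ of them contain more than one.

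For the sources satisfying (i) and (ii), we test $\nu^\circ$ with $\phi_{x,R_x}$ and, if $x\ne z$, with $\phi_{x,|x-z|}$. This gives
\begin{equation}\label{eq:matched}
 \sum_x(q'_x-q_z)^2R_x^{2\gamma}+\sum_xe_x\lesssim n .
\end{equation}
Hence (iii) also fails at most $C_{\eps,\eta}n$ times. In conclusion, $\D$ and $\D'$ have at most $C_{\eps,\eta}n$ unmatched sources.

We give each matched $x$ the label of its partner, and the other sources of $\D'$ fresh labels. From now on, sums over $x$ run over the matched sources, $z$ denotes the partner of $x$, and $\Z\subset\D$ is the set of partners. Put $r_x=\kappa R_x$ and
\[
 d_x\coloneqq q'_x(\delta_x-\delta_z),\qquad
 d_x^\sharp\coloneqq q'_x\frac{|x-z|}{r_x}(\delta_{x^\sharp}-\delta_z),\qquad
 x^\sharp\coloneqq z+r_x\frac{x-z}{|x-z|},
\]
with $d_x^\sharp=0$ if $x=z$. The measure $b_x\coloneqq d_x-d_x^\sharp$ is supported in $B(x,2r_x)$ and annihilates affine functions. Let $b=\sum b_x$ and $d^\sharp=\sum d_x^\sharp$.

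The vector $(q_z/q'_x)d_x$ relocates the single source $z$. By \eqref{eq:move} and (iii),
\begin{equation}\label{eq:single}
 \langle d_x,p\rangle+\tfrac12(1+\eta)\|d_x\|^2\ge-2G .
\end{equation}

\emph{Step 4: the small displacements decouple.} We claim that, for small $\eta$,
\begin{equation}\label{eq:decouple}
 \|\nu-b\|^2+\sum_x\|d_x\|^2\le\|\nu\|^2+C\eps n .
\end{equation}
The sets $U_x=B(x,3r_x)\times(0,r_x)$ are disjoint. By \eqref{eq:kernel} and (ii),
\begin{equation}\label{eq:twoterms}
 Fb_x-\mathbf 1_{U_x}F\nu^\circ=\mathbf 1_{\{t\ge r_x\}}Fb_x-\mathbf 1_{U_x}F\big(d_x^\sharp+(q'_x-q_z)\delta_z\big).
\end{equation}
We have $\|d_x^\sharp\|^2\lesssim(\eta/\kappa)^{2-2\gamma}e_x$ and $\|\mathbf 1_{U_x}F\delta_z\|_*^2\lesssim\kappa^{2\gamma}R_x^{2\gamma}$. By \eqref{eq:matched}, the squared norms of the last terms in \eqref{eq:twoterms} add up to at most $C\eps^2n$ for small $\eta$.

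For the first terms, fix $\gamma'\in(\gamma,2-\frac d2)$. By \eqref{eq:affine},
\[
 |\langle b_x,v\rangle|\lesssim|q_x'|\,|x-z|^{\gamma'}r_x^{2-d/2-\gamma'}|v|_{H^2(B(x,2r_x))} .
\]
Since $\|P_th\|_{H^2(\Omega)}\lesssim t^{-2}\|h\|_2$, duality gives
\[
 \Big\|P_t\sum_{r_x\le t}b_x\Big\|_2^2\lesssim t^{-4}\sum_{r_x\le t}(q'_x)^2|x-z|^{2\gamma'}r_x^{4-d-2\gamma'} .
\]
Integration in $t$ shows that, for small $\eta$,
\[
 \Big\|\sum_x\mathbf 1_{\{t\ge r_x\}}Fb_x\Big\|_*^2\lesssim(\eta/\kappa)^{2(\gamma'-\gamma)}\sum_xe_x\lesssim\eps^2n .
\]
The same argument applies to each $x$ separately. With $U=\bigcup U_x$, we obtain
\[
 \|Fb-\mathbf 1_UF\nu^\circ\|_*^2+\sum_x\|Fd_x-\mathbf 1_{U_x}F\nu^\circ\|_*^2\lesssim\eps^2n .
\]
Now \eqref{eq:decouple} follows from $\|\nu^\circ\|^2=\|(1-\mathbf 1_U)F\nu^\circ\|_*^2+\sum_x\|\mathbf 1_{U_x}F\nu^\circ\|_*^2$.

\emph{Step 5: the collective field.} Let $\mathcal K$ be the set of $v\in\HH^{2s}$ such that
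\[
 \|v\|_{\HH^{2s}}^2\le n,\qquad\sum_{z\in\Z}v(z)^2\le\alpha n,\qquad|v(y)-v(y')|\le|y-y'|^\gamma+\sqrt\alpha\ \text{ in }\bar\Omega .
\]
For $v\in\mathcal K$ put $o_x=R_x^{-\gamma}\osc_{B(z,R_x/2)}v$. By (i), Lemma~\ref{lem:zeros} applies to $v/2$ and gives $\sum o_x^m\lesssim n$. Using (i) again,
\[
 |\langle d_x^\sharp,v\rangle|\le\kappa^{-1}e_x^{1/(2\gamma)}\big(|q'_x|R_x^\gamma\big)^{1-1/\gamma}o_x\le C_\eps\,e_x^{1/(2\gamma)}o_x .
\]
By \eqref{eq:m}, (iii), and \eqref{eq:matched}, $\sum e_x^{m'/(2\gamma)}\lesssim\eta^{m'/(2\gamma)-1}n$, and the exponent of $\eta$ is positive. In view of H\"older's inequality, we can now fix $\eta$ so small that
\begin{equation}\label{eq:collective}
 |\langle d^\sharp,v\rangle|\le\tau n\qquad\forall v\in\mathcal K .
\end{equation}
This has two consequences. First, $cp\in\mathcal K$ by \eqref{eq:optimality} and \eqref{eq:holder}, so
\begin{equation}\label{eq:linear}
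 |\langle d^\sharp,p\rangle|\lesssim\eps n .
\end{equation}
Second, $\mathcal K$ is the polar of the union of the three symmetric sets
\[
 \{h:n\|h\|^2\le1\},\quad\Big\{\sum_{z\in\Z}g_z\delta_z:\alpha n|\mathbf g|^2\le1\Big\},\quad
 \mathcal W\coloneqq\Big\{\frac{\delta_y-\delta_{y'}}{|y-y'|^\gamma+\sqrt\alpha}:y\ne y'\Big\}.
\]
The bipolar theorem and \eqref{eq:collective} therefore give
\[
 d^\sharp=h+\sum_{z\in\Z}g_z\delta_z+w,\qquad\|h\|\le2\tau\sqrt n,\quad\alpha|\mathbf g|^2\le\tau^2n,\quad w\in\tau n\operatorname{conv}\mathcal W .
\]
Let $N_0=\lfloor\tau n\rfloor$. If $N_0\ge1$, replace the convex combination defining $w$ by the average of $N_0$ independent samples, and give all Dirac masses fresh labels. The resulting $\tilde w\in\mathbb X$ satisfies $\mathbb E\|\tilde w-w\|^2\lesssim(\tau n)^2/N_0\lesssim\tau n$. We fix a realization with this bound. If $N_0=0$, then $\tilde w=0$ satisfies the same bound. Consequently,
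\begin{equation}\label{eq:xi}
 \xi\coloneqq\nu-\sum_xd_x+\sum_{z\in\Z}g_z\at_z+\tilde w\qquad\text{satisfies}\qquad\|\xi-(\nu-b)\|\lesssim\eps\sqrt n .
\end{equation}

\emph{Step 6: conclusion.} The vector $\mu+\xi$ is a combination of the set $\tilde\D$ formed by $\Z$, the unmatched sources of $\D'$, and the $2N_0$ sources of $\tilde w$. Since $\tau\le\frac18$, we have $2N_0\le S/2$. Hence
\[
 \#\tilde\D\le\ell-S/2,\qquad\#(\D\triangle\tilde\D)\le C_1n,
\]
where $C_1$ depends only on $\eps$, $s$, $\Omega$. Let $k\ge\max\{2,C_1\}$ be at least the integer given by Proposition~\ref{prop:split} for $\delta=\min\{\eps,1/(4C_1)\}$. If $S\ge1$, then $S/2\ge n/4$ and the proposition applies. If $S=0$, then $\xi$ is itself a $k$-move. In both cases, \eqref{eq:xi} and $\|\res\|^2+\|\nu-b\|^2\lesssim n$ yield
\[
 (\res,\nu-b)+\tfrac12\|\nu-b\|^2\ge-\ell G-C\eps n .
\]
Add \eqref{eq:single} for all matched $x$, and recall that $\eta\le\eps$ and $\sum\|d_x\|^2\lesssim n$. By \eqref{eq:decouple} and \eqref{eq:linear},
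\[
 (\res,\nu)+\tfrac12\|\nu\|^2\ge-3\ell G-C\eps n .
\]
In view of \eqref{eq:expand}, $n=E$, and $j(\D')\le j(\D^*)+\eps E$, this is \eqref{eq:goal}.\qed

\section{Sharpness of the threshold}
\label{sec:sharp}

We now prove Theorem~\ref{thm:sharp}. Let $d=2$ and $\gamma>1/\sqrt2$, so that we can choose
\begin{equation}\label{eq:a}
 \gamma<a<\frac{2\gamma-1}{2-2\gamma}.
\end{equation}
After a similarity transformation, $\Gamma\coloneqq[0,1]\times\{0\}\subset\Omega$. The second coordinate of a point $x$ is denoted by $x^{(2)}$.

\subsection{The target}

Let $\mathcal V$ consist of those $v\in\HH^{2s}$ that equal $\lambda(v)x^{(2)}$ near $\Gamma$, for some $\lambda(v)\in\R$. Since $2s>\frac32$, the functional $\lambda(v)=\int_\Gamma\partial_2v$ is continuous on $\HH^{2s}$. Let $V_0$ be the closure of the functions in $\HH^{2s}$ that vanish near $\Gamma$. Then
\[
 \bar{\mathcal V}=V_0\oplus\R w,\qquad w\perp V_0,\quad\|w\|_{\HH^{2s}}=1 .
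\]
Changing the sign of $w$ if necessary, we find a closed ball $B\subset\Omega\setminus\Gamma$ on which $w>0$. The function $K(y)\coloneqq\|\delta_y\|^2_{V_0'}$ is continuous and positive on $\Omega\setminus\Gamma$. Define $\tau\in(0,\frac12)$, and then nonnegative functions $v_\pm\in C_0^\infty(B)$ with disjoint supports, so that
\[
 \max_B\frac{K}{K+w^2}=1-2\tau,\qquad\max_B\frac{v_+^2}K=1,\qquad\max_B\frac{v_-^2}K=1-\tau .
\]
Let $y_\pm$ be points where the last two maxima are attained. Put $v_0=v_+-v_-$ and $f_0=A^{2s}v_0$. Then $\langle f_0,w\rangle=0$ and
\begin{equation}\label{eq:V0}
 \|f_0-q\delta_y\|_{V_0'}^2=\|f_0\|^2-2qv_0(y)+q^2K(y).
\end{equation}

Let $N=\ell-1$ and $H=N^a$. Divide $\Gamma$ into $N$ equal segments $\Gamma_i$ with midpoints $z_i$, and set
\[
 u_\Omega\coloneqq A^{-s}\Big(f_0+H\sum_{i=1}^N\delta_{z_i}\Big),\qquad\alpha_\ell\coloneqq(NH)^{-2}.
\]
All limits below are taken as $N\to\infty$, with arbitrary $\alpha\in[0,\alpha_\ell]$.

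\subsection{Two competing placements}

\begin{lemma}[upper bound]\label{lem:upper}
For $y\in B$ there are configurations $\D_N$, formed by $y$ and one point within $o(1/N)$ of each $z_i$, such that
\[
 \limsup2j(\D_N)\le\|f_0\|^2-v_0(y)^2/K(y).
\]
\end{lemma}

\begin{proof}
The annihilator of $V_0$ is identified, through a cutoff, with the elements of $H^{-2s}(\R^2)$ supported on $\Gamma$. Since $\frac32<2s<2$, each of these has the form $g_0\otimes\delta-g_1\otimes\delta'$ with $g_i\in H^{-2s+i+1/2}(\R)$ \cite[Lemma 3.39]{McL}. By contraction and mollification along $\Gamma$, the functionals
\[
 \langle\mathsf L,v\rangle=\int_\Gamma(g_0v+g_1\partial_2v),\qquad g_0,g_1\in C_0^\infty(0,1),
\]
are dense in this annihilator. Given such an $\mathsf L$, put
\[
 q_i=H+g_0(z_i)/N,\qquad x_i=z_i+\big(0,g_1(z_i)/(Nq_i)\big).
\]
The functional $v\mapsto q_i(v(x_i)-v(z_i))-g_1(z_i)\int_{\Gamma_i}\partial_2v$ vanishes on affine functions. By \eqref{eq:affine} and the scaled trace inequality, its modulus is at most
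\[
 C_{\mathsf L}H^{1-\gamma}N^{-\gamma}|v|_{H^{2s}(B(z_i,1/N))} .
\]
The sum of these $N$ functionals thus has squared norm at most $C_{\mathsf L}N^{1-2\gamma}H^{2-2\gamma}$, which tends to zero by \eqref{eq:a}. Using \eqref{eq:dipole} for the terms with $g_0$, we conclude that
\[
 \sum_iq_i\delta_{x_i}-H\sum_i\delta_{z_i}\to\mathsf L\quad\text{in }\HH^{-2s}.
\]
Add the source $q\delta_y$ with $q=v_0(y)/K(y)$. The Tikhonov term is $O(1/N)$, so $\limsup2j\le\|f_0-q\delta_y-\mathsf L\|^2$. The infimum over $\mathsf L$ is \eqref{eq:V0}, and a diagonal argument finishes the proof.
\end{proof}

\subsection{A barrier between them}

Let
\[
 \mathcal S_N\coloneqq\{\D\in\bar\Omega^\ell:2j(\D)\le\|f_0\|^2-1+\tfrac32\tau\}.
\]
For $\D\in\mathcal S_N$, with optimal amplitudes, put $\nu=\sum_{x\in\D}q_x\delta_x-H\sum_i\delta_{z_i}$. Then $\|\nu-f_0\|^2\le2j(\D)$, and so $\|\nu\|\le2\|f_0\|$.

Let $x_i\in\D$ be a source nearest to $z_i$. Apply \eqref{eq:bumps} with centers $z_i$ and radii $\min\{|x_i-z_i|,1/(2N)\}$. Since $a>\gamma$, we obtain, for large $N$,
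\begin{equation}\label{eq:pinned}
 \sum_i|x_i-z_i|^{2\gamma}\le h^{2\gamma},\qquad h\coloneqq CH^{-1/\gamma}=o(1/N).
\end{equation}
In particular, $\sum_i|x_i-z_i|^2\le h^2$. The $x_i$ are distinct, so exactly one source of $\D$ remains, which we call \emph{free}. Define the continuous function
\[
 \Theta(\D)\coloneqq H\sum_{x\in\D}\max\{-h,\min\{h,x^{(2)}\}\}.
\]
It differs from $H\sum_ix_i^{(2)}$ by at most $Hh=o(1)$.

\begin{lemma}[lower bound]\label{lem:lower}
Every sequence $\D_N\in\mathcal S_N$ has a subsequence along which $\lambda(w)\Theta(\D_N)\to\theta\in\R$, the free source tends to a point $y\in B$, and
\[
 \theta\,v_0(y)<0,\qquad\liminf2j(\D_N)\ge\|f_0\|^2-v_0(y)^2/K(y).
\]
\end{lemma}

\begin{proof}
Let $y_N$ be the free source. Let $q_N$ be its amplitude if $y_N\in\Omega$ and $\dist(y_N,\Gamma)\ge1/N$, and let $q_N=0$ otherwise. We claim that
\begin{equation}\label{eq:weak}
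 \langle\nu,v\rangle=\lambda(v)\Theta(\D_N)+q_Nv(y_N)+o(1)\qquad\forall v\in\mathcal V .
\end{equation}
By \eqref{eq:bumps}, $\sum(q_{x_i}-H)^2\lesssim N^{2\gamma}$, where the sum runs over those $i$ with $y_N\notin B(z_i,1/(2N))$. Over the same indices, therefore,
\[
 \sum|q_{x_i}-H|\,|x_i^{(2)}|\lesssim N^\gamma h\to0 .
\]
This proves \eqref{eq:weak} when $\dist(y_N,\Gamma)\ge1/N$. Otherwise we apply the same argument to $(1-\phi_{y_N,4/N})v$, which vanishes at $y_N$ and at the omitted $x_i$, if there is one. This replacement changes $v$ by $O(N^{\gamma-1})$ in $\HH^{2s}$, and $H\sum_iv(x_i)$ by $O(Hh)$. The claim follows.

Again by \eqref{eq:bumps}, $|q_N|\dist(y_N,\Gamma\cup\partial\Omega)^\gamma\lesssim1$. Hence $q_Nv(y_N)$ is bounded, and then so is $\Theta(\D_N)$, by \eqref{eq:weak}. Pass to a subsequence along which $\Theta(\D_N)\to\Theta_\infty$ and $y_N\to y$. If $y\in\Omega\setminus\Gamma$, we may assume that $q_N\to q$. Otherwise we set $q=0$. In this case $q_Nv(y_N)\to0$, because every $v\in H^{2s}(\Omega)$ has a modulus of continuity $o(r^\gamma)$, by the density of smooth functions.

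Thus $\nu$ converges weakly in $\bar{\mathcal V}'$ to $\Theta_\infty\lambda+q\delta_y$. With $\theta=\lambda(w)\Theta_\infty$, lower semicontinuity and \eqref{eq:V0} give
\[
 \liminf2j(\D_N)\ge\|f_0\|^2-g,\qquad g\coloneqq2qv_0(y)-q^2K(y)-(\theta+qw(y))^2 .
\]
The definition of $\mathcal S_N$ forces $g\ge1-\frac32\tau>0$. Hence $qv_0(y)>0$, $y\in B$, and $g\le v_0(y)^2/K(y)$. If $\theta v_0(y)\ge0$, then $\theta q\ge0$, and so
\[
 g\le\frac{v_0(y)^2}{K(y)+w(y)^2}\le1-2\tau,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\mathcal S^+\coloneqq\{\D\in\mathcal S_N:\lambda(w)\Theta(\D)\ge0\}$, with $N$ large. The configurations of Lemma~\ref{lem:upper} with $y=y_-$ belong to $\mathcal S_N$. Since $v_0(y_-)<0$, Lemma~\ref{lem:lower} shows that they belong to $\mathcal S^+$.

For any sequence in $\mathcal S^+$, Lemma~\ref{lem:lower} gives $v_0(y)<0$, and hence $\liminf2j\ge\|f_0\|^2-1+\tau$. On the other hand, Lemma~\ref{lem:upper} with $y=y_+$ gives $\limsup2j^\star_\ell\le\|f_0\|^2-1$. Therefore $j>(1+c)j_\ell^\star$ on $\mathcal S^+$, with $c=\tau/(2\|f_0\|^2)$.

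Lemma~\ref{lem:lower} also shows that $|\Theta|$ is bounded away from zero on $\mathcal S_N$, uniformly for large $N$. A $k$-exchange with $k\le\ell^{2-2s}=\ell^{1-\gamma}$ changes $\Theta$ by at most
\[
 2kHh\lesssim N^{(1-\gamma)(1-a/\gamma)}\to0 .
\]
If it starts in $\mathcal S^+$ and does not increase $j$, it stays in $\mathcal S_N$, and thus in $\mathcal S^+$.

Finally, for $\alpha>0$ the function $j$ is continuous on $\bar\Omega^\ell$. Then $\mathcal S^+$ is compact, and a minimizer of $j$ over $\mathcal S^+$ is $k$-stable.
\end{proof}

\section{Discretization}
\label{sec:discretization}

Let $\alpha>0$. Consider quasiuniform simplicial meshes of $\bar\Omega$ of size $h\le1$, with vertex sets $\mathcal N_h$. Let $\mathbf S_h$ be a linear finite element solution operator such that, for some $\gamma_0\in(0,\gamma]$,
\begin{equation}\label{eq:fem}
 \|A^{-s}\sigma-\mathbf S_h\sigma\|_2\le C_0h^{\gamma_0}\|\sigma\|_{\mathcal M(\Omega)}
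\end{equation}
for all finite measures $\sigma$. This bound is stated in \cite[Theorem 4]{OS} for the scheme considered there, with any $\gamma_0<\gamma$; see also \cite{OS2} for $d=2$. Define $j_h$ by \eqref{eq:j} with $u=\mathbf S_h\sum q_z\delta_z$. In this section, constants may also depend on $C_0$, $\gamma_0$, and the mesh family.

Given $\eps\in(0,1)$, let $k$ be as in Theorem~\ref{thm:main} and put $\eps'=\eps/(80\ell)$. The \emph{discrete exchange method} starts from any $\D\in\mathcal N_h^\ell$. While some $k$-exchange $\D'\in\mathcal N_h^\ell$ satisfies $j_h(\D')<(1-\eps')j_h(\D)$, it replaces $\D$ by $\D'$.

\begin{corollary}[approximation scheme]\label{cor:ptas}
Let $d$ and $s$ be as in Theorem~\ref{thm:main}, let $\alpha>0$, and assume \eqref{eq:fem}. There is $c>0$ such that, if $h^{\gamma_0}\le c\,\eps\sqrt\alpha\,\ell^{-3/2}$, the discrete exchange method stops after at most $C\eps^{-1}\ell\log(2+\ell/\alpha)$ steps. Its output has $\ell$ sources and satisfies
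\[
 j(\D)\le(1+2\eps)j_\ell^\star .
\]
\end{corollary}

\begin{proof}
Let $\pi\D$ be obtained by moving each source to a nearest vertex. For fixed amplitudes, \eqref{eq:dipole} and \eqref{eq:fem} show that the exact state for $\D$ and the discrete state for $\pi\D$ differ in $L^2(\Omega)$ by at most $Ch^{\gamma_0}\sqrt\ell\,|\mathbf q|\le\eps'\sqrt\alpha\,|\mathbf q|$. Hence
\[
 (1+\eps')^{-2}j(\D)\le j_h(\pi\D)\le(1+\eps')^2j(\D)\qquad\forall\D\in\bar\Omega^\ell .
\]
If $\D$ is the output and $\D'$ is any $k$-exchange of it, then so is $\pi\D'$. Thus
\[
 j(\D')\ge(1+\eps')^{-4}(1-\eps')j(\D)\ge(1-5\eps')j(\D).
\]
It follows that $4\ell G_k(\D)\le\frac\eps4j(\D)$, and \eqref{eq:main} gives the error bound.

To count the steps, observe that every state satisfies $\|u_\Omega\|_2\le\|u-u_\Omega\|_2+C\sqrt\ell\,|\mathbf q|$. Therefore all values of $2j$ lie between $(1+C\ell/\alpha)^{-1}\|u_\Omega\|_2^2$ and $\|u_\Omega\|_2^2$. Each step multiplies $j_h$ by less than $1-\eps'$, and the bound follows.
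\end{proof}

Each step examines at most $(\ell\,\#\mathcal N_h)^k$ configurations and solves an $\ell\times\ell$ linear system for each. Suppose that $\mathbf S_h$ can be applied in a number of operations polynomial in $1/h$, and that the norm and the finite element moments of $u_\Omega$ are available. For fixed $\eps$, the total number of arithmetic operations is then polynomial in $\ell$ and $1/\alpha$.

\begin{remark}[bounds on the amplitudes]
For $\alpha>0$, the optimal amplitudes of every configuration satisfy $|\mathbf q|\le\|u_\Omega\|_2/\sqrt\alpha$. Our results thus apply to the box-constrained problem of \cite{OS} whenever the box contains this ball. Active bounds, sign constraints, and restrictions on the admissible locations are not covered.
\end{remark}

\begin{remark}[what remains open]
We do not treat the endpoint $s=s_\star$. Theorem~\ref{thm:sharp} concerns the exchange method only, and it does not exclude other approximation schemes for $s>s_\star$. Finally, the value of $k$ given by the proof is at least exponential in $1/\eps$, so Corollary~\ref{cor:ptas} is a statement about complexity and not a practical algorithm.
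\end{remark}

\end{document}
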